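\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcN}{\mathcal{N}}

\title{A short proof of local controllability for a 1D Schr\"odinger equation with a nonlocal term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Leo, S\'anchez Fern\'andez de la Vega and Rial proved that the equation $iu_t=-u_{xx}+\alpha(x)u+m(u)u$ on the line, with $m(u)$ a Hartree term of Schr\"odinger--Poisson type, is exactly controllable in any time between small states of a weighted Sobolev space, by controls acting outside a compact interval. We give a short proof, valid for every real Lipschitz potential $\alpha$. The control of the linear equation is given by a formula: cut the solution off twice, average in time, and sum a Neumann series. Duality, multipliers and spaces of negative order are not needed, and the only unique continuation theorem invoked is the one for ordinary differential equations. The same estimates show in a few lines that the linear equation is not exactly controllable from a compact set.

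\bigskip
\noindent Keywords: Schr\"odinger--Poisson equation; internal controllability; Lipschitz potential; smoothing effect.

\medskip
\noindent AMS Subject Classification: 93B05, 81Q93, 35Q55.
\end{abstract}

\section{Introduction}

The subject of this note is the control system
\begin{align}
&iu_t=-u_{xx}+\alpha(x)u+m(u)u+\psi(x)h(x,t),\qquad x\in\R,\ 0<t<T,\label{eq}\\
&u(x,0)=u_0(x).\label{in}
\end{align}
States belong to $\mcH=\{\phi\in H^1(\R):\int\mu|\phi|^2<\infty\}$, where the weight $\mu\geq1$ is smooth and equals $|x|$ for $|x|\geq2$. Throughout, the potential $\alpha$ is real and Lipschitz, and
\[
m(\phi)(x)=\int\varrho(x,y)|\phi(y)|^2\,dy
\]
for a measurable kernel such that
\begin{equation}\label{kernel}
|\varrho(x,y)|\leq C_0\,\mu(y),\qquad
|\varrho(x,y)-\varrho(x',y)|\leq C_0\,\mu(y)\,|x-x'|.
\end{equation}
This covers the constant electric field $\alpha(x)=qx$ and the kernel $|x-y|-\mu(x)$ of the Schr\"odinger--Poisson model of semiconductors. Except in Section 4, the function $\psi\in C^1(\R)$ satisfies, for some $R>0$,
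\begin{equation}\label{psi}
\psi(x)=0\ \text{ for }|x|\leq R,\qquad \psi(x)=1\ \text{ for }|x|\geq R+1.
\end{equation}
Given $T>0$ and $u_0,u_T\in\mcH$, one looks for $h\in L^2(0,T;\mcH)$ such that $u(T)=u_T$.

The main theorem of De Leo, S\'anchez Fern\'andez de la Vega and Rial \cite[Theorems 3.1 and 3.6]{DSR} provides such a control for every $T>0$: for all data in the linear case, and for small data in the nonlinear case. Their hypotheses are a special case of those above; in particular their $\alpha$ is smooth, with $\alpha'$ and $\alpha''$ bounded. Following Rosier and Zhang \cite{RZ}, they use the Hilbert Uniqueness Method and prove an observability inequality in the dual of $\mcH$. This takes a scale of spaces built on $-\partial_x^2+|x|$, a conjugated equation, a multiplier identity, three arguments by contradiction, a $C^\infty$ smoothing theorem, and unique continuation for the Schr\"odinger equation.

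For the equation without potential outside a non-trapping obstacle, Capistrano-Filho, Rosier and Zhang \cite{CRZ} recently replaced the multiplier by local smoothing, and the unique continuation theorem by an eigenfunction argument. They still pass through observability in spaces of negative order. Observability from much more general sets is known for bounded potentials \cite{SSY}, for smooth subquadratic confining potentials \cite{P}, and for $|x|$ \cite{CLL}. Those theorems are stated in $L^2$ and do not include the constant field.

We prove the theorem of \cite{DSR} by writing down the control. Take a compactly supported $\chi$ with $\chi=1$ on $[-R-1,R+1]$. An impulse acting where $\psi=1$ can replace the state $u$ by $\chi u$. We apply two such impulses, at times $t$ and $t+T/2$, and average over $t\in[0,T/2]$. The result is an admissible control, which achieves its goal up to an error operator $K$. Because there are two cutoffs, $K$ maps $L^2$ into $\mcH$, so it is enough to invert $I-K$ in $L^2$. There $K$ is a compact average of contractions, and its norm could equal $1$ only if a linear ordinary differential equation had a nonzero compactly supported solution. As in \cite{DSR}, no explicit bound on the cost of the control is obtained.

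The ingredients have a history. Deducing controllability from the smoothing of compactly supported data is the method of Littman and Taylor \cite{LT}, and correcting an approximate control by a Neumann series goes back to Russell \cite{Ru}. For the free equation, Wang, Wang and Zhang \cite{WWZ} obtained controllability by two exterior impulses from an uncertainty principle; a compact product of two cutoffs with norm less than $1$ already appears in Amrein and Berthier \cite{AB}. Smoothing by commutation with $x+2it\partial_x$ is classical, see for example \cite{J}. The reduction to an eigenfunction is due to Bardos, Lebeau and Rauch \cite{BLR}, and the nonlinear step is the usual contraction argument, as in \cite{RZ,DSR}. Our contribution is the averaged control \eqref{control}, which combines these ideas and removes the observability part of the proof.

Section 2 proves the estimates for the evolution. Section 3 treats the linear and then the nonlinear system. Section 4 recovers, for every real Lipschitz $\alpha$, the negative results of \cite{DSR} on the linear equation with compactly supported $\psi$. No result of \cite{DSR}, or of control theory, is used.

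\section{Preliminaries}

We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the norm of the complex space $L^2=L^2(\R)$.
\item $\omega=\mu^{1/2}$ and $\|\phi\|_\mcH^2=\|\phi_x\|^2+\|\omega\phi\|^2$. Note that $\omega'$ and $\omega''$ are bounded.
\item $M=\|\alpha'\|_{L^\infty}$ and $J(t)=x+2it\partial_x$.
\end{itemize}
The space $C_0^\infty(\R)$ is dense in $\mcH$. The embedding $\mcH\subset L^2$ is compact, by Rellich's theorem and because $\mu\to\infty$ at infinity. The product rule gives
\begin{equation}\label{product}
\|f\phi\|_\mcH\leq\|f\|_{W^{1,\infty}}\|\phi\|_\mcH,\qquad
\|f\|_{W^{1,\infty}}:=\|f\|_{L^\infty}+\|f'\|_{L^\infty}.
\end{equation}

\subsection{The linear dynamics}

We quote two textbook facts.
\begin{itemize}
\item[(A)] If $V$ is real and continuous and $V(x)\geq-a-bx^2$ for some constants $a,b$, then $-\partial_x^2+V$ is essentially self-adjoint on $C_0^\infty(\R)$ \cite[Theorem X.38 and its corollary]{RS}.
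\item[(B)] If self-adjoint operators $L_n$ and $L$ have a common core on which $L_n\phi\to L\phi$, then $e^{-itL_n}\to e^{-itL}$ strongly for each $t$ \cite[Theorems VIII.21 and VIII.25]{RS}.
\end{itemize}
Let $L$ be the self-adjoint operator $-\partial_x^2+\alpha$ given by (A), and let $U(t)=e^{-itL}$. Since $C_0^\infty(\R)$ is a core, weak and mild solutions coincide: for $w\in C([0,T];L^2)$ and $f\in L^1(0,T;L^2)$, the equation $Pw:=iw_t+w_{xx}-\alpha w=f$ holds in distributions if and only if
\begin{equation}\label{duhamel}
w(t)=U(t)w(0)-i\int_0^tU(t-s)f(s)\,ds.
\end{equation}
The same is true for negative times. All solutions are understood in this sense.

\subsection{Estimates for the evolution}

The first two bounds below are of the kind found in \cite[Lemma 2.8]{DSR}. The third is the source of the smoothing.

\begin{lemma}\label{flow}
There is a constant $C$, depending only on $\mu$, such that for all $t\in\R$
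\begin{align}
\|\partial_xU(t)\phi\|&\leq\|\phi_x\|+M|t|\,\|\phi\| &&\text{if }\phi\in\mcH,\label{e1}\\
\|\omega U(t)\phi\|&\leq\|\omega\phi\|+C|t|(1+M|t|)\|\phi\|_\mcH &&\text{if }\phi\in\mcH,\label{e2}\\
\|J(t)U(t)\phi\|&\leq\|x\phi\|+Mt^2\|\phi\| &&\text{if }\phi,\,x\phi\in L^2.\label{e3}
\end{align}
Moreover, $U(t)$ is a strongly continuous group on $\mcH$.
\end{lemma}

\begin{proof}
Suppose first that $\alpha$ is bounded and $\phi\in C_0^\infty(\R)$, and put $u(t)=U(t)\phi$. On $\Sigma=\{v\in H^1:xv\in L^2\}$ the free group is strongly continuous, as the Fourier transform shows, and multiplication by $\alpha$ is bounded. Picard iteration therefore gives $u\in C(\R;\Sigma)$, so that $u_x$, $\omega u$ and $Ju$ belong to $C(\R;L^2)$. From $Pu=0$ we get, in distributions,
\[
P(u_x)=\alpha'u,\qquad P(\omega u)=2\omega'u_x+\omega''u,\qquad P(Ju)=2it\alpha'u.
\]
Apply \eqref{duhamel} to each equation, using $\|u(t)\|=\|\phi\|$. The first gives \eqref{e1}, the second together with \eqref{e1} gives \eqref{e2}, and the third gives \eqref{e3}.

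In general, let $U_n$ be the group for the potential $\max(-n,\min(\alpha,n))$, whose Lipschitz constant is at most $M$. Choose $\phi_n\in C_0^\infty(\R)$ converging to $\phi$ in the norms on the right of the inequality in question. By (A) and (B), $U_n(t)\phi_n\to U(t)\phi$ in $L^2$. If $D$ is one of $\partial_x$, $\omega$, $J(t)$, then $DU_n(t)\phi_n\to DU(t)\phi$ in distributions. Hence $\|DU(t)\phi\|\leq\liminf\|DU_n(t)\phi_n\|$, and the three bounds follow.

Finally, let $\phi\in\mcH$ and $t\to0$. Then $U(t)\phi\to\phi$ in $L^2$, and $\limsup\|U(t)\phi\|_\mcH\leq\|\phi\|_\mcH$ by \eqref{e1} and \eqref{e2}. So the convergence holds weakly in $\mcH$ and, by the same bound, strongly.
\end{proof}

\begin{corollary}\label{smooth}
If $\chi\in C_0^\infty(\R)$ and $\tau>0$, then $\chi U(\tau)\chi$ is bounded from $L^2$ to $\mcH$.
\end{corollary}

\begin{proof}
Let $v=U(\tau)(\chi\phi)$. By \eqref{e3}, $\|v\|+\|J(\tau)v\|\leq C\|\phi\|$. The functions $\omega\chi$ and $x\chi$ are bounded, and
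\[
(\chi v)_x=\chi'v+\frac{1}{2i\tau}\bigl(\chi J(\tau)v-x\chi v\bigr).\qedhere
\]
\end{proof}

For the nonlinear term we need only a Lipschitz bound.

\begin{lemma}\label{cubic}
If $\|\phi\|_\mcH,\|\eta\|_\mcH\leq r$, then $\|m(\phi)\phi-m(\eta)\eta\|_\mcH\leq6C_0r^2\|\phi-\eta\|_\mcH$.
\end{lemma}

\begin{proof}
By \eqref{kernel} and the Cauchy--Schwarz inequality, $\|m(\phi)\|_{W^{1,\infty}}\leq2C_0r^2$ and
\[
\|m(\phi)-m(\eta)\|_{W^{1,\infty}}\leq2C_0\int\mu\,\bigl||\phi|^2-|\eta|^2\bigr|\leq4C_0r\|\phi-\eta\|_\mcH.
\]
Now apply \eqref{product} to $m(\phi)(\phi-\eta)+(m(\phi)-m(\eta))\eta$.
\end{proof}

\section{Controllability}

\subsection{Linear system}

By Lemma \ref{flow} and \eqref{product}, for $u_0\in\mcH$ and $h\in L^1(0,T;\mcH)$ the problem
\begin{equation}\label{linear}
iu_t=Lu+\psi h,\qquad u(0)=u_0
\end{equation}
has a unique solution $u\in C([0,T];\mcH)$. By \eqref{duhamel}, it satisfies $u(T)=u_T$ if and only if
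\begin{equation}\label{target}
-i\int_0^TU(-t)\psi h(t)\,dt=U(-T)u_T-u_0.
\end{equation}

\begin{theorem}\label{thm-linear}
Let $\alpha$ be real and Lipschitz, let $\psi\in C^1(\R)$ satisfy \eqref{psi}, and let $T>0$. There is a bounded linear map $G:\mcH\times\mcH\to L^2(0,T;\mcH)$ such that, for all $u_0,u_T\in\mcH$, the solution of \eqref{linear} with $h=G(u_0,u_T)$ satisfies $u(T)=u_T$.
\end{theorem}

The proof rests on one lemma. Fix $\chi\in C_0^\infty(\R)$ with $0\leq\chi\leq1$ and $\chi=1$ on $[-R-1,R+1]$, so that $\psi(1-\chi)=1-\chi$. For $\tau>0$ and $\phi\in L^2$ define
\[
\chi_t=U(-t)\chi U(t),\qquad K_\tau\phi=\frac1\tau\int_0^\tau\chi_{t+\tau}\,\chi_t\,\phi\,dt.
\]

\begin{lemma}\label{key}
For every $\tau>0$, the operator $K_\tau$ is bounded from $L^2$ to $\mcH$, and $\|K_\tau\|_{L^2\to L^2}<1$.
\end{lemma}

\begin{proof}
We have $\chi_{t+\tau}\chi_t=U(-t-\tau)\,[\chi U(\tau)\chi]\,U(t)$, so the first claim follows from Corollary \ref{smooth} and Lemma \ref{flow}. In particular, every $K_\tau$ is compact on $L^2$.

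Next we show that the space
\[
E_\tau=\{\phi\in L^2:\ \chi U(t)\phi=U(t)\phi\ \text{ for all }t\in[0,\tau]\}
\]
is trivial. The compact operator $K_{\tau/2}$ is the identity on $E_\tau$, so $E_\tau$ has finite dimension for every $\tau>0$. Let $\phi\in E_\tau$ and $0<\sigma<\tau$. For $0<\varepsilon<\tau-\sigma$ the quotient $i(U(\varepsilon)\phi-\phi)/\varepsilon$ lies in $E_\sigma$, and it tends to $-\phi''+\alpha\phi$ in distributions as $\varepsilon\to0$. A finite-dimensional space of distributions is closed, so $-\phi''+\alpha\phi\in E_\sigma$. Since $\bigcap_{\sigma<\tau}E_\sigma=E_\tau$ by continuity in $t$, the operator $-\partial_x^2+\alpha$ maps $E_\tau$ into itself. If $E_\tau\neq\{0\}$, it has an eigenvector there:
\[
\phi''=(\alpha-\lambda)\phi,\qquad\phi=\chi\phi\neq0.
\]
Such a $\phi$ is a $C^2$ solution of a linear ordinary differential equation and vanishes on a half-line, so it vanishes identically. Hence $E_\tau=\{0\}$.

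Being compact, $K_\tau$ attains its $L^2$ operator norm at some $\phi$ with $\|\phi\|=1$, and
\[
\|K_\tau\phi\|\leq\frac1\tau\int_0^\tau\|\chi U(t)\phi\|\,dt.
\]
The integrand is continuous. Because $0\leq\chi\leq1$, it is at most $1$, with equality only when $\chi U(t)\phi=U(t)\phi$. As $\phi\notin E_\tau$, the average is less than $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-linear}]
Let $\tau=T/2$, $K=K_\tau$ and $g=U(-T)u_T-u_0\in\mcH$. Put
\[
\phi=g+K\sum_{n\geq0}K^ng.
\]
By Lemma \ref{key}, the series converges in $L^2$, we have $(I-K)\phi=g$, and $\|\phi\|_\mcH\leq C\|g\|_\mcH$. For $0\leq t<\tau$ set
\begin{equation}\label{control}
h(t)=\frac i\tau(1-\chi)U(t)\phi,\qquad
h(t+\tau)=\frac i\tau(1-\chi)U(\tau)\chi U(t)\phi.
\end{equation}
By Lemma \ref{flow} and \eqref{product}, the linear map $G:(u_0,u_T)\mapsto h$ is bounded from $\mcH\times\mcH$ to $L^2(0,T;\mcH)$. Since $\psi h=h$,
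\[
-i\int_0^TU(-t)\psi h(t)\,dt
=\frac1\tau\int_0^\tau\bigl[(I-\chi_t)+(I-\chi_{t+\tau})\chi_t\bigr]\phi\,dt
=(I-K)\phi=g.
\]
This is \eqref{target}.
\end{proof}

\subsection{Nonlinear system}

\begin{theorem}\label{thm-nonlinear}
Let $\alpha$, $\psi$ and $T$ be as in Theorem \ref{thm-linear}, and assume \eqref{kernel}. There is $\delta>0$ such that, whenever $\|u_0\|_\mcH,\|u_T\|_\mcH<\delta$, one can find $h\in L^2(0,T;\mcH)$ for which \eqref{eq}--\eqref{in} has a unique solution $u\in C([0,T];\mcH)$, and this solution satisfies $u(T)=u_T$.
\end{theorem}

\begin{proof}
Let $X=C([0,T];\mcH)$ with the supremum norm, and let $S(u_0,u_T)\in X$ be the solution of \eqref{linear} with $h=G(u_0,u_T)$. The map $S$ is linear, and $\|S(u_0,u_T)\|_X\leq A(\|u_0\|_\mcH+\|u_T\|_\mcH)$ for some $A>0$. For $v\in X$ put
\begin{align*}
\mcN(v)(t)&=-i\int_0^tU(t-s)\,m(v(s))v(s)\,ds,\\
\Gamma(v)&=S\bigl(u_0,\,u_T-\mcN(v)(T)\bigr)+\mcN(v).
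\end{align*}
By Lemmas \ref{flow} and \ref{cubic}, on the ball $\|v\|_X\leq r$ the map $\mcN$ has Lipschitz constant at most $Br^2$, with $B$ independent of $r$. That of $\Gamma$ is then at most $(1+A)Br^2$. Fix $r>0$ with $(1+A)Br^2\leq1/2$, and let $\delta=r/(4A)$. Then $\|\Gamma(0)\|_X\leq r/2$, so $\Gamma$ is a contraction of the ball into itself.

Its fixed point $u$ satisfies $u(0)=u_0$ and $u(T)=u_T$, and it solves \eqref{eq} with $h=G(u_0,u_T-\mcN(u)(T))$. If $\tilde u\in X$ is any solution with the same $u_0$ and $h$, the same two lemmas give
\[
\|u(t)-\tilde u(t)\|_\mcH\leq C\int_0^t\|u(s)-\tilde u(s)\|_\mcH\,ds,
\]
and $\tilde u=u$ by Gronwall's inequality.
\end{proof}

\section{Non controllability from a compact set}

We now replace \eqref{psi} by the assumption that $\psi$ has compact support. In \cite[Theorems 4.1 and 4.2]{DSR}, exact controllability of \eqref{linear} with a bound on the control is ruled out for $\alpha=\mu$ by means of Airy functions, and for $\alpha=-x$ by a dispersive estimate. Lemma \ref{flow} gives a single reason for both: what such a control adds to the state decays faster than a general element of $\mcH$.

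\begin{theorem}
Let $\alpha$ be real and Lipschitz, $T>0$ and $u_T\in\mcH$. There is $u_0\in\mcH$ such that, for every compactly supported $\psi\in C^1(\R)$ and every $h\in L^1(0,T;\mcH)$, the solution of the linear problem \eqref{linear} has $u(T)\neq u_T$.
\end{theorem}

\begin{proof}
Since $x=J(t)-2it\partial_x$, the bounds \eqref{e1} and \eqref{e3} give
\[
\|xU(t)(\psi\phi)\|\leq C\|\phi\|_\mcH\qquad\text{for }\phi\in\mcH,\ |t|\leq T,
\]
with $C$ depending on $\psi$, $M$ and $T$. By Minkowski's inequality, $x$ times the left side of \eqref{target} belongs to $L^2$. On the other hand, $\mu^{-3/2}\in\mcH$ and $x\mu^{-3/2}\notin L^2$. So \eqref{target} cannot hold for $u_0=U(-T)u_T-\mu^{-3/2}$.
\end{proof}

\end{document}
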